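# A Short Proof of Adaptivity to Local Smoothness and Dimension in Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kpotufe and Garg stated that a kernel regressor with a locally selected bandwidth adapts to unknown smoothness and dimension, simultaneously at all points of a general metric space. We show that this is false for their exact procedure. It becomes true, with a smaller constant and no further assumption, when the query is rounded to a net of the sample and the full bandwidth grid is used. The proof needs one Chernoff bound, one Hoeffding bound and a remark about intervals.

## 1 Introduction

The accuracy of a kernel regressor at a point $x$ depends on its bandwidth. The right bandwidth depends on two things a user seldom knows: the smoothness $(\lambda,\alpha)$ of the regression function near $x$, and the dimension $d$ of the data near $x$. Kpotufe and Garg [1] proposed a rule that requires neither. Their main theorem asserts a squared error of $\tilde O(\lambda^{2d/(2\alpha+d)}n^{-2\alpha/(2\alpha+d)})$, with high probability, at all $x$ at once.

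Our aim is a simple proof of this guarantee. **The theorem cannot be proved exactly as published, because it is false.** We construct a compact one-dimensional space on which, with probability tending to one, some query has constant error at every bandwidth the procedure may select. We therefore prove the guarantee, in its full generality, for a slightly changed procedure. The same argument covers the unchanged procedure at queries fixed in advance, and at all queries on compact Euclidean domains.

The analysis in [1] uses seven lemmas and a supplementary argument. Two observations remove most of that work. First, a query can be replaced by a nearby point of a finite net, at a cost that is absorbed by the bias. The noise then has to be controlled at finitely many points only. Second, the selected estimate can be compared directly with the estimate at one deterministic bandwidth. We therefore need no intermediate random bandwidth and no upper bound on the empirical mass of a ball.

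The ingredients have precedents. The selection rule is Lepski's method [2] in the intersecting-intervals form of Goldenshluger and Nemirovski [3]. Lemma 3 is a version of the oracle inequality of Su et al. [4], as refined by Tucker and Lee [5], and we claim no novelty for it. The notion of local dimension comes from Kpotufe [6], who obtains uniformity in $x$ by assuming that balls have finite VC dimension. Nets of the sample were used for kernel regression in [7]. Huang et al. [8] showed that balls in doubling spaces can have unbounded VC dimension, and that a small distortion of distances cures this. Our counterexample and repair rest on the same phenomenon. Recent work [9] gives related pointwise guarantees on manifolds. We know of no other proof for the setting of [1].

Sections 2 and 3 give the setting and the procedure. Section 4 states the results, and Section 5 contains the whole proof of the main theorem. The appendices concern the unchanged procedure.

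## 2 Setup and Notation

### 2.1 Distribution and sample

The setting is that of [1]. The input $X$ has law $\mu$ on a metric space $(\mathcal X,\rho)$ of diameter $\Delta_{\mathcal X}$, and $Y$ lies in an interval of length $\Delta_{\mathcal Y}$. We observe $n$ i.i.d. pairs $(X_i,Y_i)$, and write $\mathbf X$ for the inputs and $\mu_n$ for their empirical measure. Balls are closed. Queries lie in the support of $\mu$ and neighborhoods have radius $r\le\Delta_{\mathcal X}$; both conventions are implicit in [1].

**Regression function.** Let $f(x)=\mathbb E[Y\mid X=x]$. We call $f$ *$(\lambda,\alpha)$-Hölder at $x$ on $B(x,r)$* if
$$|f(x)-f(x')|\le\lambda\rho(x,x')^\alpha\quad\text{for all }x'\in B(x,r).$$
At each point of $\mathcal X$ this is assumed to hold for some $\lambda,\alpha>0$, which may depend on the point and on $r$.

**Notion of dimension.**

**Definition 1.** For $C,d\ge1$, $\mu$ is *$(C,d)$-homogeneous on $B(x,r)$* if $\mu(B(x,s'))\le C(s'/s)^d\mu(B(x,s))$ whenever $0<s\le s'\le r$.

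**Assumption 1.** There are $C_0,d_0\ge1$ such that $\mu$ is $(C_0,d_0)$-homogeneous on every ball on which it is homogeneous with some parameters.

The following assumption of [1] will serve only to guarantee a condition on $n$.

**Assumption 2.** There are $r_\mu,C'>0$ such that, if $\mu$ is $(C,d)$-homogeneous on $B(x,r)$ with $r<r_\mu$, then $\mu(B(x,s))\le C's^d$ for $s\le r$.

In Assumption 2, $d$ must be read as the smallest valid exponent, since homogeneity persists when $d$ is increased.

### 2.2 Kernel Regression

The kernel $K$ is non-increasing, positive on $[0,1]$, and zero beyond $1$. Put $\kappa=K(0)/K(1)$ and
$$f_{n,h}(z)=\sum_i w_iY_i,\qquad \tilde f_{n,h}(z)=\sum_i w_if(X_i),\qquad w_i=\frac{K(\rho(z,X_i)/h)}{\sum_jK(\rho(z,X_j)/h)},$$
with $w_i=1/n$ if the denominator vanishes.

## 3 Procedure for Bandwidth Selection at $x$

Let $\epsilon=\Delta_{\mathcal X}/n$ and $0<\delta<1/e$. Let $\mathcal N$ be a known upper bound on the size of a smallest $\epsilon/2$-cover of $\mathcal X$. Set
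$$L=\ln(\mathcal N/\delta),\qquad \mathcal H=\{\Delta_{\mathcal X}2^{-i}:0\le i\le\lceil\log_2n\rceil\},$$
and take any $C_{n,\delta}\ge8\kappa L$. This includes every value of $C_{n,\delta}$ allowed in [1].

**Rounding.** Scan $X_1,\dots,X_n$, keeping each point that is more than $\epsilon$ from all those already kept. Call the resulting set $Z$. Given a query $x$, let $z$ be a nearest point of $Z$. A ball of radius $\epsilon/2$ holds at most one point of $Z$, and every $X_i$ is within $\epsilon$ of $Z$. Hence
$$|Z|\le\mathcal N,\qquad \rho(x,z)\le\rho(x,\mathbf X)+\epsilon.\tag{1}$$

**Selection.** For $h\in\mathcal H$ define
$$v_h=\sqrt{\frac{\Delta_{\mathcal Y}^2C_{n,\delta}}{n\mu_n(B(z,h/2))}},\qquad D_h=\big[f_{n,h}(z)-2v_h,\ f_{n,h}(z)+2v_h\big],$$
with $v_h=\infty$ and $D_h=\mathbb R$ if the ball holds no sample point. Return $\hat f(x)=f_{n,\hat h}(z)$, where
$$\hat h=\max\Big\{h\in\mathcal H:\bigcap_{g\in\mathcal H,\ g\le h}D_g\ne\emptyset\Big\}.\tag{2}$$

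The intervals are exactly those of [1]. The *original procedure* differs in two ways. It takes $z=x$, and in (2) it replaces $\mathcal H$ by the pruned grid
$$\hat{\mathcal H}_z=\{h\in\mathcal H:\ h\ge16\epsilon,\ n\mu_n(B(z,h/32))\ge32L\}.$$

## 4 Discussion of Results

**Theorem 1.** *Suppose that Assumption 1 holds and that $|\mathcal H|\le\mathcal N^2$. Let $C_2=4^{-d_0}/(6C_0)$. With probability at least $1-2\delta$, the following is true simultaneously for all $x,r,\lambda,\alpha,C,d$. If $f$ is $(\lambda,\alpha)$-Hölder at $x$ on $B(x,r)$, $\mu$ is $(C,d)$-homogeneous on $B(x,r)$, and*
$$r>r_n=2\left(\frac{2^{d_0}C_0^2\Delta_{\mathcal X}^{d_0}}{C_2\lambda^2}\cdot\frac{\Delta_{\mathcal Y}^2C_{n,\delta}}{n}\right)^{1/(2\alpha+d_0)},$$
*then, with $C_r=r^{d_0-d}/(CC_0\Delta_{\mathcal X}^{d_0})$,*
$$|\hat f(x)-f(x)|^2\le13\cdot2^{d_0}\,\lambda^{2d/(2\alpha+d)}\left(\frac{2^d\Delta_{\mathcal Y}^2C_{n,\delta}}{C_2C_r\,n}\right)^{2\alpha/(2\alpha+d)}.\tag{3}$$

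The probability, the threshold $r_n$ and the rate are those of [1]. The factor $96C_0$ there has become $13$, and the restriction $r<r_\mu$ is gone.

**The condition on $n$.** The requirement $|\mathcal H|\le\mathcal N^2$ replaces both Assumption 2 and "$n$ sufficiently large". It follows from them whenever the theorem of [1] applies to some ball $B(x,r)$. Indeed, in that case $cs^d\le\mu(B(x,s))\le C's^d$ for all $s\le r$ and some $c>0$. Choose $A\ge2$ with $C'A^{-d}<c$. For each $k\ge0$ there is then a point whose distance from $x$ lies in $(rA^{-2k-1},rA^{-2k}]$. Those with $rA^{-2k}\ge\epsilon$ are more than $\epsilon$ apart. So $\mathcal N=\Omega(\log n)$, while $|\mathcal H|=O(\log n)$.

**Two misprints.** The bound printed in [1] has an extra $\lambda^2$ in the denominator of (3). This disagrees with the rate announced in its introduction, and for $d=\alpha=1$ it would force zero error on letting $\lambda\to\infty$. For $\lambda\le1$, (3) implies the printed bound as well. Also, the rule is printed with $g<h$, although the argument in [1, Section 5.3] uses $g\le h$, as in (2).

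The next result does not depend on how these misprints are resolved.

**Proposition 1.** *There is a compact space of diameter $1$, with $s/3\le\mu(B(x,s))\le s$ for all $x$ and $s\le1$, and a label $Y\in\{-1,1\}$ with $1$-Lipschitz $f$, such that the following holds for every $K$ and $\delta$. With probability tending to $1$, some $x$ satisfies*
$$f_{n,h}(x)-f(x)\ge\frac1{6\kappa}\quad\text{for all }h\in\hat{\mathcal H}_x.$$

Here both assumptions hold with $C_0=3$ and $d=d_0=1$, and one may take $\mathcal N=O(n)$. The theorem of [1] would thus give squared error $O((\log n/n)^{2/3})$ everywhere, a contradiction. The faulty step is in Lemma 7 of [1]. A sequence of queries approaching a supremum depends on the labels, but it is held fixed in an expectation over the labels.

Our proof does apply to the original procedure in the following cases.

**Proposition 2.**

*(a) Theorem 1 holds with $z=x$ if $x$ ranges over at most $\mathcal N$ queries fixed in advance. It holds with $z=x$ for all queries if balls cut at most $\mathcal N^{16}$ subsets out of any $n$ points.*

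*(b) In Theorem 1 and in (a), the pruned grid may be used whenever the right side of (3) is at most $16^{-d_0}\Delta_{\mathcal Y}^2$. If $\mathcal X$ is compact and $L=o(n)$, this proviso is unnecessary for $n>N$, where $N$ does not depend on $x,r,\lambda,\alpha,C,d$.*

For example, balls in $\mathbb R^D$ have VC dimension $D+1$ [10], so by Sauer's lemma they cut at most $(n+1)^{D+1}$ subsets out of $n$ points. The original procedure therefore has the claimed guarantee on compact $\mathcal X\subset\mathbb R^D$, with the usual choice of $\mathcal N$ of order $n^D$.

## 5 Analysis

We use two standard inequalities [11].

- *Chernoff.* A binomial variable of mean $m$ is below $m/2$ with probability at most $e^{-m/8}$.
- *Hoeffding.* A sum of independent variables, lying in intervals of lengths $c_i$, exceeds its mean by $s>0$ or more with probability at most $\exp(-2s^2/\sum_i c_i^2)$. The same holds for the lower tail.

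### 5.1 Supporting Lemma

**Lemma 1 (Mass).** *With probability at least $1-\delta$, for all $x$ and all $h\in\mathcal H$ with $h\ge30\epsilon$ and $n\mu(B(x,h/5))\ge24L$,*
$$\rho(x,z)\le h/2\qquad\text{and}\qquad\mu_n(B(z,h/2))\ge\tfrac12\mu(B(x,h/5)).$$

*Proof.* Fix a smallest $\epsilon/2$-cover of $\mathcal X$. Consider the balls $A=B(c,h/5+\epsilon/2)$ with $c$ in the cover, $h\in\mathcal H$ and $n\mu(A)\ge24L$. By Chernoff's bound, all of them satisfy $\mu_n(A)\ge\mu(A)/2$, except with probability $\mathcal N^3e^{-3L}\le\delta$.

Given $x$ and $h$, take $c$ within $\epsilon/2$ of $x$. Then $B(x,h/5)\subset A\subset B(x,h/5+\epsilon)$, so $A$ is one of these balls and contains a sample point. By (1), $\rho(x,z)\le h/5+2\epsilon\le h/2$. Consequently $A\subset B(z,2h/5+3\epsilon)\subset B(z,h/2)$. ∎

### 5.2 Bound on the variance

**Lemma 2 (Variance).** *With probability at least $1-\delta$, we have $|f_{n,h}(z)-\tilde f_{n,h}(z)|\le v_h$ for all $z\in Z$ and $h\in\mathcal H$.*

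*Proof.* Condition on $\mathbf X$, which fixes $Z$ and the weights. If $v_h<\infty$, then
$$\sum_iw_i^2\le\max_iw_i\le\frac{\kappa}{n\mu_n(B(z,h/2))}.$$
By Hoeffding's inequality, a given pair $(z,h)$ fails with probability at most $2e^{-2C_{n,\delta}/\kappa}\le2(\delta/\mathcal N)^{16}$. There are at most $\mathcal N^3$ pairs. ∎

### 5.3 Adaptivity

The next lemma is deterministic, and remains valid if (2) is run on a subset of $\mathcal H$ containing $h$. It uses only that $v_g$ is non-increasing in $g$.

**Lemma 3 (Selection).** *Let $h\in\mathcal H$ and $b\ge0$. If $|f_{n,g}(z)-f(x)|\le b+v_g$ for all $g\le h$ in $\mathcal H$, then*
$$|\hat f(x)-f(x)|\le\max\{3b,\ b+5v_h\}.$$

*Proof.* If $\hat h\ge h$, then $D_{\hat h}$ meets $D_h$. Their centers are thus within $4v_h$, and the error is at most $b+5v_h$.

If $\hat h<h$, the intervals up to and including the successor of $\hat h$ have no common point. Being intervals, two of them are disjoint, say $D_g$ and $D_{g'}$ with $g<g'$. Then $g\le\hat h$, $g'\le h$, and
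$$2v_g+2v_{g'}<|f_{n,g}(z)-f_{n,g'}(z)|\le2b+v_g+v_{g'}.$$
So $v_{\hat h}\le v_g<2b$, and the error is at most $b+v_{\hat h}\le3b$. ∎

*Proof of Theorem 1.* Assume the events of Lemmas 1 and 2, and fix $x,r,\lambda,\alpha,C,d$ as in the statement.

*Step 1: masses of balls.* Since $\mu(B(x,r))>0$, the measure $\mu$ is $(C/\mu(B(x,r)),d)$-homogeneous on $B(x,\Delta_{\mathcal X})$. By Assumption 1 it is $(C_0,d_0)$-homogeneous there. Hence
$$\mu(B(x,s))\ge C_0^{-1}(s/\Delta_{\mathcal X})^{d_0}\quad\text{for }s\le\Delta_{\mathcal X},\tag{4}$$
$$\mu(B(x,s))\ge C^{-1}(s/r)^d\cdot C_0^{-1}(r/\Delta_{\mathcal X})^{d_0}=C_rs^d\quad\text{for }s\le r.\tag{5}$$
Both right sides are at most $s/\Delta_{\mathcal X}$.

*Step 2: balancing.* For $t>0$ let
$$p(t)=\frac{\Delta_{\mathcal Y}^2C_{n,\delta}}{C_2\,n\,\lambda^2t^{2\alpha}}.$$
Let $t_*$ solve $p(t_*)=C_r(t_*/2)^d$, so that the right side of (3) equals $13\cdot2^{d_0}\lambda^2t_*^{2\alpha}$. Put
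$$t=\min\{t_*,r/2\},\qquad b=\lambda t^\alpha,\qquad E=13\cdot2^{d_0}b^2.$$
It suffices to bound the squared error by $E$. The error never exceeds $\Delta_{\mathcal Y}$, so we may assume $E<\Delta_{\mathcal Y}^2$.

We claim that
$$p(t)\le\mu(B(x,t/2))\qquad\text{and}\qquad p(t)\le t/(2\Delta_{\mathcal X}).\tag{6}$$
If $t=t_*$, this follows from (5). If $t=r/2$, the hypothesis $r>r_n$ says exactly that $p(t)<C_0^{-2}\big(t/(2\Delta_{\mathcal X})\big)^{d_0}$, and it follows from (4).

Now set
$$q=\frac{p(t)}{C_08^{d_0}}=\frac{6\Delta_{\mathcal Y}^2C_{n,\delta}}{2^{d_0}nb^2}.$$
By (6), homogeneity, and $C_{n,\delta}\ge8L$,
$$\mu(B(x,t/16))\ge q,\qquad t\ge16nq\,\epsilon,\qquad nq\ge624L\,\Delta_{\mathcal Y}^2/E\ge624L.\tag{7}$$

*Step 3: conclusion.* Since $L>1$, (7) gives $t/3\ge30\epsilon$. So there is $h\in\mathcal H$ with $t/3<h\le2t/3$. As $h/5>t/16$, Lemma 1 applies and gives
$$B(z,h)\subset B(x,3h/2)\subset B(x,t),\qquad v_h^2\le\frac{2\Delta_{\mathcal Y}^2C_{n,\delta}}{nq}=\frac{2^{d_0}b^2}{3}.$$
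For $g\le h$ with $v_g<\infty$, the quantity $\tilde f_{n,g}(z)$ is an average of values of $f$ on $B(x,t)$. It is therefore within $b$ of $f(x)$. Together with Lemma 2, this is the hypothesis of Lemma 3. Since $2^{d_0}\ge2$, we obtain
$$|\hat f(x)-f(x)|^2\le2^{d_0}b^2\Big(\frac1{\sqrt2}+\frac5{\sqrt3}\Big)^2\le E.\qquad∎$$

## Appendix A: Proof of Proposition 1

We start from a space whose spheres carry much mass, and perturb its metric. Whatever the sample, some query will see all the negative labels on its spheres pushed just outside the kernel's support.

**The space.** Let $\mathcal X=\{0,1\}^{\mathbb N}$ with the fair-coin measure $\mu$. Let $u(x,y)=2^{-k}$, where $k$ is the length of the longest common prefix of $x$ and $y$. This is an ultrametric. Write $o=000\cdots$, and for $j\ge0$ let $Q_j$ be the set of sequences beginning with $0^j1$.

There are countably many sets that depend on finitely many symbols and exclude $o$. List them as $S_1,S_2,\dots$, each infinitely often, inserting empty sets so that $S_j$ depends only on the first $j$ symbols. Then $S_j\subset Q_0\cup\dots\cup Q_{j-1}$. Define
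$$\rho_j=u+2^{-j}\,\mathbf 1_{(Q_j\times S_j)\cup(S_j\times Q_j)},\qquad\rho=\min\{1,\ \sup_j\rho_j\}.$$

Each $\rho_j$ is a metric. It is enough to check $\rho_j(x,y)\le\rho_j(x,w)+\rho_j(w,y)$ for $x\in Q_j$ and $y\in S_j$.

- If $u(x,w)$ and $u(w,y)$ are both at least $2^{-j}$, the inequality holds because the larger of them is at least $u(x,y)$.
- If $u(x,w)<2^{-j}$, then $w$ and $x$ share their first $j+1$ symbols, so $\rho_j(w,y)=\rho_j(x,y)$. The case $u(w,y)<2^{-j}$ is symmetric.

Thus $\rho$ is a metric. Since $u\ge2^{1-j}$ on $Q_j\times S_j$, we have $u\le\rho\le\frac32u$, and the space is compact. A $u$-ball of radius $s\le1$ has mass in $(s/2,s]$, so $s/3\le\mu(B(x,s))\le s$.

Let $Y=1$ on $Q_0$, and let $Y$ be an independent fair sign elsewhere. Then $f=\mathbf 1_{Q_0}$, which is $1$-Lipschitz.

**The query.** Almost surely the $X_i$ are distinct and differ from $o$. So there is $j\ge1$ such that $\mathbf X\subset Q_0\cup\dots\cup Q_{j-1}$ and $S_j\cap\mathbf X=\{X_i:Y_i=-1\}$. Take any $x\in Q_j$; then $f(x)=0$.

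Put $u_i=u(o,X_i)=u(x,X_i)$. Since $x\notin S_k$ for $k<j$, only $\rho_j$ can perturb the pair $(x,X_i)$. Therefore
$$\rho(x,X_i)=u_i\ \text{ if }Y_i=1,\qquad u_i<\rho(x,X_i)\le\tfrac32u_i\ \text{ if }Y_i=-1.$$
For $h\in\mathcal H$, the sample points in $B(x,h)$ are thus indexed by
$$I_h=\{i:u_i<h\}\cup\{i:u_i=h,\ Y_i=1\}.$$
As $K$ is non-increasing, the numerator of $f_{n,h}(x)$ is at least $T_h=\sum_{i\in I_h}K(u_i/h)Y_i$. Its denominator is at most $K(0)|I_h|$. Neither $I_h$ nor $T_h$ involves $x$.

**The error.** The event $\{u_i<h\}$ has probability $h/2$, and on it $Y_i$ is a fair sign independent of $X_i$. The event $\{u_i=h,\,Y_i=1\}$ has probability at least $h/4$. So, given $I_h$, the terms of $T_h$ are i.i.d. in $[-K(0),K(0)]$ with mean at least $K(1)/3$. By Hoeffding's inequality,
$$\mathbb P\big(T_h<K(1)|I_h|/6\ \big|\ I_h\big)\le\exp\big(-|I_h|/(72\kappa^2)\big).$$
Balls of radius $\epsilon/2$ have mass at most $1/(2n)$, so $L\ge\ln n$. Except with probability $|\mathcal H|\,n^{-4/(9\kappa^2)}\to0$, we therefore have $f_{n,h}(x)\ge1/(6\kappa)$ for every $h\in\mathcal H$ with $|I_h|\ge32L$. This includes every $h\in\hat{\mathcal H}_x$. ∎

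## Appendix B: Proof of Proposition 2

**(a)** Lemma 1 uses only the second inequality of (1), which holds for $z=x$. For fixed queries, Lemma 2 holds with $Z$ equal to the set of queries. It remains to prove Lemma 2 for all $z\in\mathcal X$ under the counting hypothesis.

Condition on $\mathbf X$, and let $\xi_i=Y_i-f(X_i)$ and $a=\Delta_{\mathcal Y}\sqrt{C_{n,\delta}/\kappa}$. By Hoeffding's inequality, $|\sum_{i\in I}\xi_i|\le a\sqrt{|I|}$ for every index set $I$ cut out by a ball, except with probability $2\delta^{16}\le\delta$.

Given $z$ and $h$ with $v_h<\infty$, put $K_i=K(\rho(z,X_i)/h)$. Each set $J_s=\{i:K_i>s\}$ is empty or cut out by a ball. By Cauchy–Schwarz,
$$\Big|\sum_iK_i\xi_i\Big|=\Big|\int_0^{K(0)}\sum_{i\in J_s}\xi_i\,ds\Big|\le a\int_0^{K(0)}\sqrt{|J_s|}\,ds\le a\Big(K(0)\sum_iK_i\Big)^{1/2}.$$
Dividing by $\sum_iK_i\ge K(1)\,n\mu_n(B(z,h/2))$ gives the bound $v_h$.

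**(b)** We keep the notation of the proof of Theorem 1. That proof is unchanged if $h\in\hat{\mathcal H}_z$. By Lemma 1 applied to $g/16$, a bandwidth $g\in\mathcal H$ belongs to $\hat{\mathcal H}_z$ whenever
$$g\ge480\epsilon\qquad\text{and}\qquad n\mu(B(x,g/80))\ge64L.\tag{8}$$

Suppose $E\le16^{-d_0}\Delta_{\mathcal Y}^2$. Then (7) gives $nq\ge624\cdot16^{d_0}L$ and $h>t/3\ge480\epsilon$. By (6) and homogeneity,
$$\mu(B(x,h/80))\ge\mu(B(x,t/256))\ge\frac{p(t)}{C_0128^{d_0}}=16^{-d_0}q.$$
So $h$ satisfies (8), which proves the first claim.

For the second claim, the remaining case is $16^{-d_0}\Delta_{\mathcal Y}^2<E<\Delta_{\mathcal Y}^2$. Here $b>b_0$, where $b_0=\Delta_{\mathcal Y}(13\cdot32^{d_0})^{-1/2}$. Since $f$ is continuous on a compact space, there is a fixed $h_0=\Delta_{\mathcal X}2^{-i}$ such that $f$ varies by at most $b_0$ between points within distance $3h_0/2$.

By (4) and $L=o(n)$, the bandwidth $h_0$ satisfies (8) for all $n>N$, where $N$ is independent of $x$ and its local parameters. Then $h'=\max\{h,h_0\}$ satisfies (8), we have $v_{h'}\le v_h$, and $f$ is within $b$ of $f(x)$ on $B(z,h')\subset B(x,3h'/2)$. Lemma 3 with $h'$ in place of $h$ bounds the squared error by $E$. ∎
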